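# Streaming k-means on Well-Clusterable Data with Near-Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An input to k-means is *σ-separable* if its optimal cost with $k$ centers is at most $\sigma^2$ times its optimal cost with $k-1$ centers. For such inputs, Braverman, Meyerson, Ostrovsky, Roytman, Shindler, and Tagiku (SODA 2011) obtained a $1+O(\varepsilon)+O(\sigma^2)$ approximation in one pass, storing $O(k\varepsilon^{-1}\log n)$ points. Streaming coresets now give $1+\varepsilon$ with no dependence on $n$, but their memory is still the product of $k$ and a power of $1/\varepsilon$.

We show that on separable data this product can be replaced by a sum. For $\sigma$ bounded away from 1, we compute a $(1+\varepsilon)$-approximation in dimension $d$ with one pass and
$$O\big(d(k+\sigma^2/\varepsilon)\big)+\tilde O\big(\varepsilon^{-3}\min\{d,\varepsilon^{-3}\}\big)$$
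words, where the second term depends on neither $k$ nor $n$. The running time is polynomial for fixed $\varepsilon$. We prove that the first term is optimal up to the word length and a factor $\log^2(1/\varepsilon)$. We also obtain the ratio $1+O(\sigma^2)$ in fully polynomial time with memory for only $O(k)$ points.

## 1 Introduction

We study Euclidean k-means on a stream. An algorithm reads $n$ points of $\mathbb R^d$ once, in an arbitrary order, and then reports $k$ centers. Each point pays its squared distance to the nearest center.

Braverman et al. [4] studied this problem under the σ-separability assumption of Ostrovsky, Rabani, Schulman, and Swamy [20]. Their algorithm keeps $O(k\log n)$ clusters and a sample of $1/\varepsilon$ points from each. Its guarantee, $1+O(\varepsilon)+O(\sigma^2)$, stops improving once $\varepsilon<\sigma^2$. Coresets have no such floor, and the best streaming constructions use $\tilde O(dk/\varepsilon^4)$ words [9, 23]. On separable data, coresets of size $\tilde O(k/\varepsilon^2)$ exist, and this is optimal for coresets made of input points [2]. All of these methods pay for the accuracy once per center.

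Our main result is that the accuracy needs to be paid for only once in total. Let $\nu=\min\{k,\sigma^2/(1-\sigma^2)\}$. For every $\sigma<1$ we give a one-pass $(1+\varepsilon)$-approximation that stores $O(k+\nu/\varepsilon)$ points, plus a sketch whose size is bounded independently of $d$ and $n$ (Theorem 5.2). We show that $\Omega\big(d(k+\nu/(\varepsilon\log^2(1/\varepsilon)))\big)$ bits are necessary (Theorem 6.1). In high dimension, these results determine the space complexity in $d$, $k$, $\varepsilon$, and $\sigma$ simultaneously, up to logarithmic factors.

A simpler version of the algorithm achieves $1+O(\sigma^2)$ with $O(k)$ points and needs no knowledge of $\sigma$ (Theorem 5.1). This removes the $\varepsilon$ from the guarantee of [4] and the factor $\varepsilon^{-1}\log n$ from its memory. Table 1 compares the bounds.

| Result | Ratio | Space (points) |
|---|---|---|
| [4], in expectation | $1+O(\varepsilon+\sigma^2)$ | $O(k\varepsilon^{-1}\log n)$ |
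| [4], probability $1-1/n$ | $1+O(\varepsilon+\sigma^2)$ | $O(k\varepsilon^{-1}\log^2 n)$ |
| [9, 23], any input | $1+\varepsilon$ | $\tilde O(k\varepsilon^{-4})$ |
| [2], offline coreset | $1+\varepsilon$ | $\tilde O(k\varepsilon^{-2})$ |
| Theorem 5.1 | $1+O(\sigma^2)$ | $O(k)$ |
| Theorem 5.1, probability $1-1/n$ | $1+O(\sigma^2)$ | $O(k+\log n)$ |
| Theorem 5.2, every $d$ | $1+\varepsilon$ | $O(k+\varepsilon^{-3}\log(1/\varepsilon))$ |
| Theorem 5.2, $d\ge\varepsilon^{-6}\log^2(1/\varepsilon)$ | $1+\varepsilon$ | $O(k+\sigma^2/\varepsilon)$ |

Table 1: Memory for σ-separable data, with $\sigma$ bounded away from 1. A point is $d$ words. The success probability is constant unless stated otherwise.

The improvement has limits. When $k<1/\varepsilon$ and $d$ is also small, a coreset can be smaller than our sketch. Our update time is slower than that of [9]. The last step of Theorem 5.2 takes time exponential in $\nu/\varepsilon$. We have not optimized the constants, which are large.

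### 1.1 Related Work

Ostrovsky et al. [20] gave an offline $1+O(\sigma^2)$ approximation for separable inputs. Awasthi, Blum, and Sheffet [1] obtained an approximation scheme for every fixed $\sigma<1$. Cohen-Addad and Schwiegelshohn [8] showed that local search gives one, and Goyal, Jaiswal, and Kumar [13] gave a faster scheme. These works exploit the fact that only a few optimal clusters need individual attention. We use the same principle to save memory.

The streaming algorithm of [4] builds on Meyerson's online facility location [18] and the phase structure of Charikar, O'Callaghan, and Panigrahy [6]. For k-median, Fotakis [12] showed that merging clusters permits an incremental constant approximation with $O(k)$ medians. Cohen-Addad, Woodruff, and Zhou [10] reduced the overhead of streaming coresets to $o(\log n)$, and the encodings of [9, 23] removed it. Those encodings also accept other offline coresets, but the $\Omega(k/\varepsilon^2)$ bound of [2] limits the number of points in any of them that consists of input points.

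Weaker summaries have been studied recently. Prabhu, Schwiegelshohn, and Shyam [21] allow a solution found on a sample to be post-processed. Carmel and Krauthgamer [5] show that $O(k^2/\varepsilon^2)$ uniform samples suffice when the clusters are balanced and $\sigma^2$ is at most a small constant times $1/k$. Zhu, Tian, Huang, and Huang [25] prove space lower bounds for answering cost queries. Our lower bound applies to algorithms that only report centers.

### 1.2 High Level Ideas

A center of mass can be maintained exactly, so sampling is needed only for points that we place in the wrong cluster. Given $K\ge k$, we partition the stream into $O(K)$ *blocks*, each of one-mean cost $O(OPT/K)$, and keep the exact sum of each block. Grouping whole blocks gives a constant-factor *reference clustering*.

For each optimal cluster, count the points on which the reference clustering disagrees with it, and divide by the size of the cluster. On separable data these $k$ ratios *sum* to $O(\nu)$. This gives the $1+O(\sigma^2)$ approximation directly.

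To do better we correct the sums using $O(1)$ sampled points per block. The variance of the correction is the cost of a block times the sum of the ratios, which is $O(\nu\,OPT/K)$. Thus $K=O(k+\nu/\varepsilon)$ suffices.

We do not know which points were misplaced. However, a good correction can be made with $O(1+\nu/\varepsilon)$ stored vectors, so we can list all possibilities. A second summary, kept in a low-dimensional projection, chooses among them.

### 1.3 Our Techniques vs. Prior Work

Our rule for selecting points is Meyerson's [18], and the phases follow [6, 4]. Representing a cluster by its moments, with a threshold on its spread, comes from BIRCH [24] and BICO [11]. To avoid the factor $\log n$ we let facilities move. This plays the role of Fotakis's merge rule [12], and our analysis shares his idea of treating a tight group of optimal centers as one center.

The sampling probabilities are sensitivities in the sense of [17], and discarding samples as sensitivities fall appears in [3]. We compute them inside a single block, with a regularizing term. Writing a mean as a short combination of points is Maurey's empirical method, used for k-means in [15]. Splitting the cost into a fixed-assignment part and a boundary correction also appears in the analysis of [5].

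What is new is to keep the fixed-assignment part exactly, to sample only the correction, and to bound the variance over all clusters together. The lower bound uses a separate construction based on the spectrum of the majority function.

### 1.4 Definitions

**Definition 1.1. (k-means)** *The input is a multiset $X$ of $n$ points in $\{-\Delta,\dots,\Delta\}^d$ and an integer $2\le k\le n$. For $C\subset\mathbb R^d$ let $\mathrm{cost}(X,C)=\sum_{x\in X}\mathrm{dist}(x,C)^2$. Its minimum over $|C|\le k$ is $OPT$, and its minimum over $|C|\le k-1$ is $OPT_{k-1}$.*

**Definition 1.2. (σ-separable data)** *For $0<\sigma<1$, the input is σ-separable if $OPT\le\sigma^2OPT_{k-1}$. We write $\nu=\min\{k,\sigma^2/(1-\sigma^2)\}$.*

The stream is fixed in advance, and the output is computed from the final memory state. The accuracy is $\varepsilon\in(0,1/2]$ and the failure probability is $\delta\in[2^{-n},1/2]$. A word has $\Theta(\log(nd\Delta/\varepsilon))$ bits. Word operations and coins of rational bias take unit time.

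For a nonempty multiset $B$, let $com(B)$ be its center of mass and $V(B)=\sum_{x\in B}\|x-com(B)\|^2$.

**Fact 1.1.**
1. *For every $c$, $\sum_{x\in B}\|x-c\|^2=V(B)+|B|\,\|com(B)-c\|^2$.*
2. *If the sets $I$ partition $X$, then $\sum_I|I|\,\mathrm{dist}(com(I),C)^2\le2\,\mathrm{cost}(X,C)+2\sum_IV(I)$.*
3. *If $B$ contains two distinct integer points, then $V(B)\ge1/2$. Hence $OPT=0$ or $OPT\ge1/2$.*

Part 2 follows by summing $\mathrm{dist}(com(I),C)^2\le2\,\mathrm{dist}(x,C)^2+2\|x-com(I)\|^2$ over all $I$ and $x\in I$.

## 2 Streaming Algorithm for Blocks

Algorithm 1 takes an integer $K\ge k$ and uses the constant $\Gamma=10^5$. It reads *items*, which are sets of input points. A new input point is an item of size one. Items and blocks are represented by their size, their sum, and their sum of squared norms. This takes $O(d)$ words, determines $com$ and $V$ exactly, and is additive under disjoint unions.

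The algorithm keeps a set of *anchors*. Each has a position, a radius, and one *open* block. All other blocks are *closed*.

**Algorithm 1** One-pass partition into blocks of small cost.

```
 1: f ← 1/(4K); start with no anchors and no blocks
 2: while the stream is not empty do
 3:    I ← next item;  y ← com(I)
 4:    if there is no anchor then
 5:       a ← new anchor at y, with radius 0 and empty open block
 6:    else
 7:       a ← anchor nearest to y;  ρ ← distance from y to a
 8:       with probability min{1, |I|·ρ²/f} do          (I is "selected")
 9:          if ρ ≤ radius(a)/9 then move a to y
10:          else a ← new anchor at y, with empty open block
11:          radius(a) ← ρ
12:    if V(open(a) ∪ I) ≤ f then open(a) ← open(a) ∪ I
13:    else close open(a);  open(a) ← I
14:    if there are ΓK blocks, open or closed, then     (a new phase begins)
15:       move all blocks to the front of the stream, as items
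16:       erase all anchors;  f ← Γf
```

We say that the anchor $a$ in lines 12–13 *hosts* the item. Every item and every block has $V\le f$. An item raises the number of blocks by at most one, so a phase cannot end before it has read all blocks of the previous phase. The memory is therefore always $O(dK)$ words. If radii are stored as squares, all tests and probabilities involve rationals of $O(1)$ words.

## 3 A Constant Number of Blocks per Center

We show that the algorithm stops by the time $f$ reaches the order of $OPT/K$. This section does not use separability.

### 3.1 Analysis of a Single Phase

Fix $f$, an optimal center set $C^*$, and a sequence of items that partitions $X$, each with $V\le f$. We name an item by its center of mass $y$. Let $w_y$ be its size, let $c_y$ be a nearest point of $C^*$, and let $e_y=\|y-c_y\|$. Put $\Phi=\sum_yw_ye_y^2$, and let $\Psi$ be the sum of $V$ over the items.

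**Theorem 3.1.** *Suppose all these items are processed by lines 3–13, starting with no anchors. With probability at least $1-2e^{-K}$, the number of blocks is at most $15000\,(K+(\Phi+\Psi)/f)$.*

Let $\rho_y$ and $\pi_y$ be the distance in line 7 and the probability in line 8. Both are zero for the first item. The *parent* of $y$ is the item at whose position the nearest anchor stands when $y$ arrives. A parent $a$ is either selected or the first item, and its anchor has radius $\rho_a$ at that time. We say that $y$ *approaches* a point $c$ if $\|y-c\|\le\rho_y/4$.

**Lemma 3.1.** *After $y$ is selected, its anchor stays within $\rho_y/8$ of $y$. If a selected item $y$ and a later item $y'$ approach the same point, then $\rho_{y'}\le\rho_y/2$.*

*Proof.* The later moves of the anchor have total length at most $\rho_y(1/9+1/81+\cdots)=\rho_y/8$. Hence $\rho_{y'}\le\rho_{y'}/4+\rho_y/4+\rho_y/8$, which gives the second claim. ∎

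Call $y$ *charged* if $\rho_y\le12e_y$. Set $\kappa_y=0$ for charged items. For uncharged items set
$$\kappa_y=\frac{1}{4\rho_y}\max\{\|c-c_y\|:\ c\in C^*,\ \|c-c_y\|\le4\rho_y\}\in[0,1].$$

**Lemma 3.2.** *In every execution, the sum of $\kappa_y$ over selected items is at most $96k$.*

*Proof.* Take a minimum spanning tree of $C^*$. Let $y$ be selected and uncharged, and let $c$ attain the maximum defining $\kappa_y$. Every edge on the tree path from $c_y$ to $c$ has length at most $\|c-c_y\|\le4\rho_y$.

Follow this path until it ends or first leaves the ball of radius $\rho_y/4$ about $y$. Since $e_y<\rho_y/12$, the length traveled is at least $\min\{4\kappa_y\rho_y,\rho_y/6\}\ge\kappa_y\rho_y/6$. Each edge used starts at a point that $y$ approaches. Thus
$$\kappa_y\le6\sum_{(e,v)}\mathrm{length}(e)/\rho_y,$$
where $e$ ranges over tree edges of length at most $4\rho_y$, and $v$ over the endpoints of $e$ that $y$ approaches.

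For a fixed pair $(e,v)$, the terms $\mathrm{length}(e)/\rho_y$ are at most 4. By Lemma 3.1 each is at least twice the previous one, so they sum to at most 8. There are fewer than $2k$ pairs. ∎

Call an item *plain* if it is selected, is uncharged, and approaches $c_a$, where $a$ is its parent. List the items hosted by each anchor in order, and cut the list just before each selected item that is not plain. The nonempty pieces are called *runs*. Let $N$ be the number of selected charged items.

**Lemma 3.3.** *There are at most $2N+2+2304k$ runs.*

*Proof.* A run starts with the first item, a selected charged item, a selected uncharged item that is not plain, or a plain item that creates an anchor. We count the last two kinds. Let $y$ be such an item and $a$ its parent.

Suppose $y$ is uncharged and not plain. Then $\|c_a-c_y\|>\rho_y/4-\rho_y/12=\rho_y/6$. Also $\|c_a-c_y\|\le2\|a-c_y\|\le2(\rho_y+e_y)\le4\rho_y$. So $\kappa_y\ge1/24$, and Lemma 3.2 allows at most $2304k$ such items.

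Suppose $y$ is plain. Then
$$\tfrac34\rho_y\le e_a\le\tfrac54\rho_y.\tag{1}$$
Two plain items with parent $a$ would both approach $c_a$, and their values of $\rho$ would differ by a factor of at most $5/3$. Lemma 3.1 forbids this. If $y$ creates an anchor, then $\rho_y>\rho_a/9$, so $e_a>\rho_a/12$ and $a$ is charged. Hence at most $N+1$ plain items create anchors. ∎

**Lemma 3.4.** *For each run there is a point $c$ such that every item $y$ of the run satisfies*
$$w_y\|y-c\|^2\le1444\,w_ye_y^2+32f\pi_y\kappa_y.$$

*Proof.* Let $a_1,\dots,a_T$ be the items at which the anchor stands during the run, so that $a_2,\dots,a_T$ are plain. Take $c=c_{a_T}$.

We claim that $\|a_j-c\|\le2e_{a_j}$ for all $j$. This is clear for $j=T$. For $j<T$ put $\rho=\rho_{a_{j+1}}$. Then $e_{a_T}<\rho_{a_T}/12\le\rho/12$, and Lemma 3.1 gives $\|a_j-c\|\le\rho(1+\frac18+\frac1{12})$. By (1), $e_{a_j}\ge3\rho/4$, which proves the claim.

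If $y$ is hosted while the anchor stands at $a_j$, it follows that
$$\|y-c\|\le\|y-a_j\|+2e_{a_j}\le3\|y-a_j\|+2e_y.$$
If $y$ is selected then $y=a_j$, and if $y$ is charged then $\|y-a_j\|\le12e_y$. In both cases $\|y-c\|\le38e_y$.

Otherwise $\|c-c_y\|\le3\rho_y+3e_y\le4\rho_y$, so $\|y-c\|\le e_y+4\kappa_y\rho_y$. As $y$ was not selected, $\pi_y<1$ and $w_y\rho_y^2=f\pi_y$. Squaring and using $\kappa_y^2\le\kappa_y$ finishes the proof. ∎

*Proof of Theorem 3.1.* Whenever a block is closed, that block and the arriving item form an interval in one anchor's list, and the union of this interval has $V>f$. Successive intervals share exactly one item. So each item lies in at most two intervals, and each cut between runs is crossed by at most one.

An anchor has one more block than it has closings, and one more run than it has cuts. The number of blocks is therefore at most the number of runs plus the number of intervals that lie inside a run. Put $Y=\sum_y\pi_y\kappa_y$. By Fact 1.1(1) and Lemmas 3.3 and 3.4, the number of blocks is at most
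$$2N+2+2304k+\frac2f\big(\Psi+1444\Phi+32fY\big).$$

Let $\xi_y$ indicate that $y$ is selected. The earlier coins determine $\pi_y$, $\kappa_y$, and whether $y$ is charged. Conditioned on those coins, $E[e^{\xi_y}]\le e^{2\pi_y}$ and $E[e^{-\kappa_y\xi_y}]\le e^{-\pi_y\kappa_y/2}$. Hence both
$$\exp\Big(N-2\sum_{y\text{ charged}}\pi_y\Big)\qquad\text{and}\qquad\exp\Big(Y/2-\sum_y\kappa_y\xi_y\Big)$$
have expectation at most 1. The first sum is at most $144\Phi/f$, and the second is at most $96k$. By Markov's inequality, with probability at least $1-2e^{-K}$ we have $N\le288\Phi/f+K$ and $Y\le194K$. Substituting these bounds proves the theorem. ∎

### 3.2 Analysis of Algorithm 1

Say that Algorithm 1 *succeeds* if it stops in or before the first phase with $f\ge OPT/K$.

**Theorem 3.2.** *Algorithm 1 succeeds with probability at least $1-2e^{-K}$. It then takes time $O(ndK+dK^2\log(nd\Delta))$ and partitions $X$ into fewer than $\Gamma K$ blocks, each with $V(B)\le\Gamma\,OPT/K$. If $OPT>0$, the final threshold satisfies $f\le\Gamma\,OPT/K$.*

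*Proof.* Condition on the history before the first phase with $f\ge OPT/K$, if this phase is reached. Its items are single points and at most $\Gamma K$ old blocks with $V\le f/\Gamma$. So $\Psi\le Kf$, and Fact 1.1(2) gives $\Phi\le2OPT+2\Psi\le4Kf$. By Theorem 3.1, with the stated probability the phase reads the whole stream with at most $90000K<\Gamma K$ blocks.

If $OPT>0$, the initial threshold is below $OPT/K$, so the final one is at most $\Gamma\,OPT/K$. If $OPT=0$, the algorithm stops in the first phase, and every block has $V=0$ by Fact 1.1(3). Since $OPT\le nd\Delta^2$, there are $O(\log(nd\Delta))$ phases. Each item takes time $O(dK)$. ∎

The time bound can be made unconditional by aborting when $f>\Gamma nd\Delta^2$.

## 4 Maintaining Samples while Blocks Merge

We want to sample each point according to its distance from the center of its *final* block. This distance may grow long after the point has passed. The following probability accounts for that possibility.

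**Definition 4.1.** *Let $B_x$ be the current block of $x$, and let $r_x=\|x-com(B_x)\|$. The score of $x$ is*
$$p(x)=\frac12\left(\frac1{|B_x|}+\frac{r_x^2}{f+V(B_x)}\right).$$

**Lemma 4.1.** *The score of a point never increases. The scores in a block sum to at most 1, and $r_x^2\le4f\,p(x)$.*

From now on $B_x$, $r_x$, and $p(x)$ denote final values. When Algorithm 1 succeeds, Theorem 3.2 and Lemma 4.1 give
$$\sum_xr_x^2\le\Gamma^2OPT\qquad\text{and}\qquad\frac{r_x^2}{p(x)}\le\frac{4\Gamma\,OPT}K.\tag{2}$$

**Lemma 4.2.** *Let $1\le L\le K$. Conditioned on the execution of Algorithm 1, let $S_1,\dots,S_L$ be independent sets, each containing each $x$ independently with probability $p(x)/L$. One can compute these sets during the pass, except with probability $e^{-K}$. This stores at most $6\Gamma K$ sampled points and takes $O(dK)$ extra time per input point.*

The blocks and samples together estimate the cost of any one solution.

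**Theorem 4.1.** *Suppose Algorithm 1 succeeds and $K\ge1024\,\Gamma^3L/\varepsilon^2$. Let $C$ be a set of at most $k$ centers, chosen independently of the samples. From the blocks and $S_1,\dots,S_L$ one can compute a value that lies in $(1\pm\varepsilon)\,\mathrm{cost}(X,C)$ with probability at least $1-e^{-L/8}$.*

Appendix A contains the proofs.

## 5 From Constant to $1+\varepsilon$

We use one offline subroutine. Single-swap local search over the input points, stopped when no swap gives a substantial improvement, is a deterministic polynomial-time $\alpha$-approximation for weighted k-means, where $\alpha$ is an absolute constant [16, 14]. Its working space is linear in its input.

Run it on the points $com(B)$ with weights $|B|$, and send each block to the center nearest to $com(B)$. This partitions $X$ into nonempty sets $Q_1,\dots,Q_{k'}$ with $k'\le k$. We know the *reference centers* $a_j=com(Q_j)$ exactly. When Algorithm 1 succeeds, Fact 1.1 and (2) give
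$$\sum_jV(Q_j)\le\Gamma^2OPT+\alpha(2+2\Gamma^2)OPT=O(OPT).\tag{3}$$

**Theorem 5.1.** *Let $K=k+\lceil\ln(2/\delta)\rceil$. The reference centers are computed in one pass with $O(dK)$ words and time $O(ndK)+\mathrm{poly}(K,d,\log(n\Delta))$. On σ-separable data they are a $1+O(\sigma^2)$ approximation with probability at least $1-\delta$.*

The main algorithm is given $\sigma$, $\varepsilon$, and $\delta$. It runs two independent copies of Algorithm 1, each with samples. The first copy provides the reference centers and a list of small modifications to them. The second runs on a random projection of the stream and selects a member of the list.

**Theorem 5.2. (Main theorem)** *Let $0<\sigma<1$, $m=\lceil\nu/\varepsilon\rceil$, and $H=m\varepsilon^{-2}\log(k/(\varepsilon\delta))$. There is a one-pass algorithm that, on every σ-separable stream, returns a $(1+\varepsilon)$-approximation with probability at least $1-\delta$. It uses*
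$$O\Big(d\big(k+m\log(1/\delta)\big)+H\min\{d,H\}\Big)$$
*words, including the computation after the pass. Its running time is $O(nd(k+H^2))+(k+H)^{O(m)}\mathrm{poly}(d,\log(n\Delta))$.*

Both theorems are proved in Appendix B. To obtain the form in the abstract, fix $\delta$ and bound $\sigma$ away from 1. Then $m=O(1+\sigma^2/\varepsilon)$ and $H=O(\varepsilon^{-3}\log(k/\varepsilon))$. If $k\ge\varepsilon^{-12}$, then $H^2=O(k)$. Otherwise $H=O(\varepsilon^{-3}\log(1/\varepsilon))$.

## 6 A Nearly Matching Lower Bound

The following bound places no restriction on running time or on what the algorithm stores. It is proved in Appendix C.

**Theorem 6.1.** *There is an absolute constant $\gamma$ with the following property. Let $k\ge2$, $0<\sigma<1$, $0<\varepsilon\le1/2$, and $d\ge\gamma\log_2(1/\varepsilon)$. Suppose a one-pass algorithm returns a $(1+\varepsilon)$-approximation with probability at least $2/3$ on every σ-separable stream. Then it uses*
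$$\Omega\left(d\Big(k+\frac{\nu}{\varepsilon\log^2(1/\varepsilon)}\Big)\right)$$
*bits, even on streams of $O(k/\varepsilon)$ points with $\Delta=\mathrm{poly}(k,d,1/\varepsilon)$.*

The bounds nearly match whenever the first term of Theorem 5.2 dominates. We do not know the optimal size of the second term.

## A Proofs from Section 4

### A.1 Proof of Lemma 4.1

Write $B=B_x$ and $F=f+V(B)$. We claim that
$$2p(x)=\sup_{c\in\mathbb R^d}\frac{\|x-c\|^2}{f+\sum_{z\in B}\|z-c\|^2}.$$
If $c$ is at distance $v$ from $com(B)$, the denominator is $F+|B|v^2$. By Cauchy–Schwarz, the numerator is at most
$$(r_x+v)^2\le(r_x^2/F+1/|B|)(F+|B|v^2).$$
Equality holds when $v=F/(|B|r_x)$ and $com(B)$ lies on the segment from $x$ to $c$. If $r_x=0$, let $v\to\infty$ instead. This proves the claim.

Both $f$ and the block of $x$ only grow, so the supremum never increases. The scores in $B$ sum to $\frac12(1+V(B)/F)\le1$. Finally, $r_x^2\le2Fp(x)\le4fp(x)$. ∎

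### A.2 Proof of Lemma 4.2

We update the samples once for each input point, after the point has been placed and any new phases have absorbed the old blocks. At these times there are fewer than $\Gamma K$ blocks.

Give each pair $(x,l)$ with $l\le L$ an independent uniform number $u_{x,l}\in[0,1]$. The pair is *alive* while $u_{x,l}$ is at most the current score of $x$ divided by $L$. By Lemma 4.1, a dead pair never revives, and the expected number of live pairs is at most $\Gamma K$. The pairs alive at the end form $S_1,\dots,S_L$.

At each update we delete the stored pairs that have died. We then store the live pairs of the new point, refusing a pair if $6\Gamma K$ pairs are already stored. The numbers $u_{x,l}$ need not be generated. It is equivalent to let a stored pair survive with probability equal to its new score divided by its old score. Each block keeps a list of its stored pairs, so an update takes time $O(dK)$.

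If $(x,l)$ is refused, at least $6\Gamma K$ other pairs are alive when $x$ is processed. This last event is independent of $u_{x,l}$. By the Chernoff bound, its probability is at most $2^{-6\Gamma K}$. So the probability that some refused pair is alive at the end is at most
$$2^{-6\Gamma K}\sum_xp(x)\le\Gamma K\,2^{-6\Gamma K}\le e^{-K}.$$
Otherwise the stored pairs are exactly the required samples. ∎

### A.3 Proof of Theorem 4.1

Let $c_B$ be a center of $C$ nearest to $com(B)$, and let $c_x$ be one nearest to $x$. For $x\in B$ put $g(x)=\|x-c_B\|^2-\|x-c_x\|^2\ge0$. Then
$$\mathrm{cost}(X,C)=\sum_B\big(V(B)+|B|\,\|com(B)-c_B\|^2\big)-\sum_xg(x).$$
The first sum is known exactly. For each $l$, the quantity $L\sum_{x\in S_l}g(x)/p(x)$ is an unbiased estimate of the second.

The function $z\mapsto\|z-c_B\|^2-\|z-c_x\|^2$ is affine with gradient $2(c_x-c_B)$, and it is nonpositive at $com(B)$. Also $\|c_x-c_B\|\le2\|com(B)-c_x\|\le2(r_x+\|x-c_x\|)$. Therefore
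$$g(x)^2\le32\,r_x^2\big(r_x^2+\|x-c_x\|^2\big).$$
By (2) and $OPT\le\mathrm{cost}(X,C)$, the variance of one estimate is at most
$$L\sum_x\frac{g(x)^2}{p(x)}\le\frac{256\,\Gamma^3L}K\,\mathrm{cost}(X,C)^2\le\frac{\varepsilon^2}4\,\mathrm{cost}(X,C)^2.$$
By Chebyshev's inequality, each estimate has error at most $\varepsilon\,\mathrm{cost}(X,C)$ with probability at least $3/4$. By Hoeffding's inequality, their median fails with probability at most $e^{-L/8}$. ∎

## B Proofs from Section 5

Throughout, $\gamma_0,\gamma_1,\dots$ are absolute constants. Condition on a successful execution of the copy of Algorithm 1 that yields the reference centers. If $OPT=0$, then (3) shows that they have cost zero. We can detect this from the stored sums and return them, so assume $OPT>0$.

Let $P_1,\dots,P_k$ be the optimal clusters. They are nonempty by separability. Put $n_i=|P_i|$ and $\mu_i=com(P_i)$. By Fact 1.1(1), any points $c_1,\dots,c_k$ satisfy
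$$\mathrm{cost}(X,\{c_1,\dots,c_k\})\le OPT+\sum_in_i\|c_i-\mu_i\|^2.\tag{4}$$
Let $\phi(i)$ be the index of a reference center nearest to $\mu_i$, and put $b_i=a_{\phi(i)}$.

**Lemma B.1.** *There are sets $T_1,\dots,T_k\subseteq X$ and signs $\chi_{ix}\in\{\pm1\}$ such that:*

1. *$n_i(\mu_i-b_i)=\sum_{x\in T_i}\chi_{ix}(x-b_i)$ for every $i$;*
2. *$\sum_i|T_i|/n_i\le\gamma_0\nu$;*
3. *$\sum_i\sum_{x\in T_i}\|x-b_i\|^2\le\gamma_0OPT$, and each point lies in at most two of the sets;*
4. *$\phi$ takes at least $k-\gamma_0\nu$ distinct values.*

*Proof.* For $x\in P_i\cap Q_j$ put $z_x=\|\mu_i-a_j\|$. By (3),
$$\sum_xz_x^2\le2OPT+2\sum_jV(Q_j)\le Z\cdot OPT$$
for an absolute constant $Z$.

We will designate some indices as *regular*, in such a way that $\phi$ is injective on them. For regular $i$, let $T_i=P_i\,\triangle\,Q_{\phi(i)}$, with sign $+1$ on $P_i$ and $-1$ elsewhere. For all other $i$, let $T_i=P_i$ with sign $+1$.

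Property 1 holds because $\sum_{x\in Q_{\phi(i)}}(x-b_i)=0$. For property 3, note that $\|\mu_i-b_i\|\le z_x$ for $x\in P_i$. So the terms with $x\in P_i$ total at most $(1+Z)OPT$. By injectivity, the other terms total at most $\sum_jV(Q_j)$, and each point is in at most two sets.

If $\nu=k$, we make no index regular, and properties 2 and 4 are immediate. Suppose instead that $\nu=\sigma^2/(1-\sigma^2)$. Let $D_i=\min_{i'\ne i}\|\mu_i-\mu_{i'}\|$. Sending $P_i$ to the nearest other optimal center shows that $OPT_{k-1}\le OPT+n_iD_i^2$. Hence
$$n_iD_i^2\ge OPT/\nu.\tag{5}$$

The sets $J_i=\{j:\|a_j-\mu_i\|<D_i/2\}$ are disjoint. Call $i$ regular if $|J_i|=1$, in which case $J_i=\{\phi(i)\}$. If $J_i$ is empty, then (5) gives $\sum_{x\in P_i}z_x^2\ge OPT/(4\nu)$. So at most $4Z\nu$ of the sets are empty. Since $\sum_i|J_i|\le k$, at most as many have two or more elements. Thus at most $8Z\nu$ indices are not regular. This proves property 4, and these indices contribute at most $8Z\nu$ to the sum in property 2.

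Now let $i$ be regular and $x\in T_i$. If $x\in P_i\setminus Q_{\phi(i)}$, the index of its reference center is not in $J_i$, so $z_x\ge D_i/2$. If $x\in Q_{\phi(i)}\setminus P_i$, then $z_x\ge D_i-\|\mu_i-b_i\|\ge D_i/2$. In both cases (5) gives $1/n_i\le4\nu z_x^2/OPT$. Each point is counted at most twice, so the regular indices contribute at most $8Z\nu$. ∎

### B.1 Proof of Theorem 5.1

By property 1 and Cauchy–Schwarz,
$$n_i\|\mu_i-b_i\|^2\le\frac{|T_i|}{n_i}\sum_{x\in T_i}\|x-b_i\|^2.$$
By (4) and properties 2 and 3, the reference centers cost at most $(1+\gamma_0^2\nu)OPT$. If $\sigma^2\le1/2$, then $\nu\le2\sigma^2$. If $\sigma^2>1/2$, the constant ratio in (3) is already $1+O(\sigma^2)$. Theorem 3.2 gives the probability and the running time. ∎

### B.2 Proof of Theorem 5.2

Put $s=\lceil\gamma_1/\varepsilon\rceil$ and $t=\lceil\gamma_2m\rceil$. A *candidate* is any list of $k$ centers formed as follows.

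First choose a multiset of $k$ reference indices that contains at least $k-t$ distinct indices. Place one center at each corresponding reference center, which we call its *base*. Then make at most $t$ *steps*. A step picks one center, with base $b$, and adds to it either
$$\pm\frac1s\big(com(B)-b\big)\ \text{ for a block }B,\qquad\text{or}\qquad\pm\frac1s\big(x-com(B_x)\big)\ \text{ for a sampled point }x.$$

The multiset is described by at most $t$ omitted indices and at most $t$ surplus copies. Each step has $O(K^2)$ choices among the stored vectors. So there are $K^{O(m)}$ candidates, and they can be listed one at a time in $O(dK+t)$ words.

**Lemma B.2.** *For suitable $\gamma_1,\gamma_2,\gamma_3$, suppose $K\ge\gamma_3Lm$. With probability at least $1-2^{-L}$ over $S_1,\dots,S_L$, some candidate costs at most $(1+\varepsilon)OPT$.*

*Proof.* By independence, it suffices to show that a single sample $S=S_l$ yields such a candidate with probability at least $1/2$. Let $\omega_x=L/p(x)$ if $x\in S$, and $\omega_x=0$ otherwise. The $\omega_x$ are independent, with mean 1 and variance at most $L/p(x)$.

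For the analysis only, we construct a random solution. Given $S$, for each $i$ and $x\in T_i$ draw independent Poisson variables $M_{ix}$ and $M'_{ix}$, with means $s/n_i$ and $s\omega_x/n_i$. Set
$$c_i=b_i+\frac1s\sum_{x\in T_i}\chi_{ix}\Big[M_{ix}\big(com(B_x)-b_i\big)+M'_{ix}\big(x-com(B_x)\big)\Big].$$
Property 1 of Lemma B.1 gives $E[c_i]=\mu_i$. Conditioning on $S$, the law of total variance gives
$$E\big[n_i\|c_i-\mu_i\|^2\big]\le\frac1{n_i}\sum_{x\in T_i}\frac{L\,r_x^2}{p(x)}+\frac1s\sum_{x\in T_i}\big(\|com(B_x)-b_i\|^2+r_x^2\big).$$
Now sum over $i$. Using $\|com(B_x)-b_i\|^2\le2\|x-b_i\|^2+2r_x^2$, together with (2) and properties 2 and 3, we obtain
$$E\sum_in_i\|c_i-\mu_i\|^2\le\left(\frac{4\Gamma\gamma_0L\nu}K+\frac{2\gamma_0+6\Gamma^2}s\right)OPT.$$
This is at most $\varepsilon\,OPT/4$ when $\gamma_1$ and $\gamma_3$ are large enough.

The expected number of steps is $2s\sum_i|T_i|/n_i\le2\gamma_0(\gamma_1+1)m$. This is at most $t/4$ when $\gamma_2$ is large enough. Then also $t\ge\gamma_0\nu$, so property 4 shows that the bases $b_i$ are allowed.

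By Markov's inequality, with probability at least $1/2$ there are at most $t$ steps and $\sum_in_i\|c_i-\mu_i\|^2\le\varepsilon\,OPT$. By (4), the $c_i$ then form the required candidate. ∎

To compare candidates cheaply we use the following result of Clarkson and Woodruff [7, Theorem 2.2]. For $0<\eta<1/2$ there is $h=O(\varepsilon^{-2}\log(1/\eta))$ with the following property. If $\Pi$ is an $h\times d$ matrix of uniform signs that are $O(\log(1/\eta))$-wise independent, then each fixed $v$ satisfies $\|\Pi v\|^2/h\in(1\pm\varepsilon)\|v\|^2$ except with probability $\eta$. We take the independence to be at least 4. The entries can be generated from a seed of $O(\log(1/\eta))$ words.

**Lemma B.3.** *Let $|C|\le k$ and $k\eta\le1$. Except with probability $3\sqrt{k\eta}/\varepsilon$, we have $\mathrm{cost}(\Pi X,\Pi C)/h\in(1\pm2\varepsilon)\,\mathrm{cost}(X,C)$.*

*Proof.* Let $v_x$ be the difference between $x$ and its nearest center. Let $F_x$ indicate that the guarantee above fails for some $x-c$ with $c\in C$, so that $E[F_x]\le k\eta$. Then
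$$\big|\mathrm{dist}(\Pi x,\Pi C)^2/h-\|v_x\|^2\big|\le\varepsilon\|v_x\|^2+F_x\big(\|v_x\|^2+\|\Pi v_x\|^2/h\big).$$
Four-wise independence gives $E[(\|\Pi v_x\|^2/h)^2]\le3\|v_x\|^4$. By Cauchy–Schwarz, the last term has expectation at most $3\sqrt{k\eta}\,\|v_x\|^2$. Sum over $x$ and apply Markov's inequality. ∎

**The algorithm.** The first copy runs on $X$ with
$$L_1=\lceil\log_2(20/\delta)\rceil,\qquad K_1=k+\lceil\gamma_3L_1m\rceil.$$
Let $\mathcal N=K_1^{O(m)}$ be the bound on the number of candidates. Since $m\le\lceil k/\varepsilon\rceil$, we have $\log\mathcal N=O(\varepsilon^2H)$.

Choose $\Pi$ with $\eta=(\varepsilon\delta/(30\mathcal N))^2/k$, so that $h=O(H)$. The second copy runs on the integer stream $\Pi X$ if $h<d$, and on $X$ otherwise. Its parameters are
$$L_2=\lceil8\ln(20\mathcal N/\delta)\rceil,\qquad K_2=k+\lceil1024\,\Gamma^3L_2/\varepsilon^2\rceil=O(k+H).$$
After the pass, we list the candidates of the first copy and project each one if $h<d$. We estimate its cost from the second copy by Theorem 4.1. We return the unprojected candidate with the smallest estimate.

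**Correctness.** By Theorem 3.2 and Lemmas 4.2 and B.2, a $(1+\varepsilon)$-approximate candidate exists except with probability $3e^{-K_1}+2^{-L_1}\le\delta/5$.

The candidates are independent of $\Pi$ and of the second copy. Lemma B.3 holds for all of them except with probability $\delta/10$. The second copy succeeds, computes its samples, and estimates every candidate correctly, except with probability $3e^{-K_2}+\mathcal Ne^{-L_2/8}\le\delta/5$.

When none of these failures occurs, the approximation ratio is at most
$$(1+\varepsilon)\frac{(1+\varepsilon)(1+2\varepsilon)}{(1-\varepsilon)(1-2\varepsilon)}.$$
Running the algorithm with a small constant multiple of $\varepsilon$ gives the ratio $1+\varepsilon$. Candidate coordinates and the terms of the estimates may be rounded to $O(1)$ words. Since $OPT\ge1/2$, the resulting inverse-polynomial additive errors are absorbed in $\varepsilon\,OPT$.

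**Resources.** The first copy uses $O(dK_1)$ words. The second copy and the seed use $O((k+H)\min\{d,H\})=O(dk+H\min\{d,H\})$ words. Generating $\Pi$ and applying it to one point takes time $O(dH^2)$, and $K_1,K_2=O(k+H)$. Theorem 3.2 and the bound on $\mathcal N$ now give the stated running time. ∎

## C Proof of Theorem 6.1

Apart from $k,d,\sigma,\nu,\varepsilon$, the symbols in this appendix are local.

First consider the $k$ points $(j,R_j)$, where $j\le k$ and $R_j\in\{\pm1\}^{d-1}$. Here $OPT=0$, so the input is σ-separable and a correct output equals the input. Fix random bits that succeed on two thirds of these $2^{k(d-1)}$ inputs. The final states on those inputs are distinct, so $\Omega(dk)$ bits are needed.

For the other term, put
$$\ell=\log_2(1/\varepsilon),\qquad W=\lfloor1/(200\varepsilon\ell)\rfloor,\qquad N_0=W/(40\ell).$$
If $\min\{1,\nu\}N_0<8$, then $\nu/(\varepsilon\ell^2)=O(\nu N_0+\nu)=O(k)$ and we are done.

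Otherwise let $q\ge3$ be the largest odd integer with $N:=2^q\le\min\{1,\nu\}N_0$, and let $g=\max\{1,\lfloor\nu/2\rfloor\}$. Then $q\le\ell$, and
$$2g\le k,\qquad W\ge40qN,\qquad3gN\le\nu W,\qquad\varepsilon Wq\le\frac1{200},\qquad gN=\Omega\Big(\frac\nu{\varepsilon\ell^2}\Big).\tag{6}$$
We prove that $\Omega(gNd)$ bits are needed.

### C.1 The Instances

Let $d'=d-q-1$. For large enough $\gamma$ we have $d'\ge\max\{q,d/2\}$. Let $\lambda=\lceil\sqrt{d'/q}\rceil$ and $U=\lambda^2q$, so that $d'\le U\le4d'$. We split the coordinates into $q$ *tag* coordinates, $d'$ *payload* coordinates, and one last coordinate.

A *gadget* has a *light* point $(\lambda x,R_x)$ for each $x\in\{\pm1\}^q$, where $R_x\in\{\pm1\}^{d'}$. Given a query $u\in\{\pm1\}^q$, it also has $W$ copies of each of the two *heavy* points $h_\pm=(\pm\lambda u,0)$.

An instance has $g$ gadgets, with separate payloads and a common query, and $k-2g$ isolated points. These groups are spaced along the last coordinate at integer intervals greater than $2\sqrt{U(6gN+W)}$. All heavy points come at the end of the stream. For gadget $j$, define
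$$y_j=\sum_x\mathrm{sgn}\langle u,x\rangle\,R^{(j)}_x.$$

**Lemma C.1.** *Every such instance is σ-separable. From $u$ and any $(1+\varepsilon)$-approximate solution, one can compute vectors $\hat y_j$ with $\sum_j\|\hat y_j-y_j\|^2\le36\,\varepsilon WgNd'$.*

*Proof.* Scale all lengths by $1/\sqrt U$. Within a gadget, $\|h_+-h_-\|=2$ and $\|y\|\le N$. The squared distances from the light point $x$ to $h_\pm$ are $2+d'/U\mp2\langle u,x\rangle/q$. Both are at most 5, the smaller is at most 3, and they differ by at least $4/q$.

The *intended* partition sends each light point to its nearer heavy point. Its two parts have size $W'=W+N/2$. Let their means be $\mu_\pm$ and their total one-mean cost be $F\le3N$. The payload of $\mu_+-\mu_-$ is $y/W'$.

Suppose the gadget is served by $r\ge1$ centers at cost $F'$. Define its *excess* to be $E=F'-F+W(r-2)$. If $r=2$ and the centers can be labeled so that $\|c_\pm-h_\pm\|\le1/(4q)$, let $\hat y$ be $W'$ times the payload of $c_+-c_-$. Otherwise let $\hat y=0$. We claim that
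$$\|\hat y-y\|^2\le3WE.\tag{7}$$

In the first case, replacing $h_\pm$ by $c_\pm$ changes each squared distance of a light point by at most $6/(4q)$. The centers therefore induce the intended partition. So $E=W'\sum_\pm\|c_\pm-\mu_\pm\|^2$, and $\|\hat y-y\|^2\le2W'E\le3WE$.

In the remaining cases we show that $E\ge W/(32q^2)$. This suffices, because then $WE\ge N^2\ge\|y\|^2$ by (6).

- If $r\ge3$, then $E\ge W-3N\ge W/2$.
- If one center is nearest to both heavy points, then $F'\ge2W$, and again $E\ge W-3N\ge W/2$.
- Otherwise $r=2$, and the heavy points have distinct nearest centers $c_\pm$ with $v=\max_\pm\|c_\pm-h_\pm\|>1/(4q)$. The heavy points pay at least $Wv^2$. Each light point saves at most $5v$ compared with the centers $h_\pm$, whose cost is at least $F$. Since $Wv\ge10N$, we get $E\ge Wv^2-5Nv\ge Wv^2/2\ge W/(32q^2)$.

This proves (7). In particular, $E\ge0$.

Now let $C$ be any center set of cost at most $6gN+W$. Allot each center to the group nearest to it in the last coordinate. By the spacing, every point is served by a center allotted to its own group. The gadgets therefore receive at least one center each, and at most $|C|-(k-2g)$ in total. Hence
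$$0\le\sum_jE_j\le\mathrm{cost}(X,C)-\sum_jF_j+W(|C|-k).$$
It follows that $OPT=\sum_jF_j\le3gN$. It also follows that
$$OPT_{k-1}\ge OPT+W\ge(1+1/\nu)OPT\ge OPT/\sigma^2.$$

For a $(1+\varepsilon)$-approximation, the same inequality gives $\sum_jE_j\le3\varepsilon gN$. Sum (7) over the gadgets, and undo the scaling using $U\le4d'$. ∎

### C.2 The Majority Matrix

Let $G$ be the symmetric $N\times N$ matrix with entries $G_{u,x}=\mathrm{sgn}\langle u,x\rangle$.

**Lemma C.2.** *Let $G_{\mathcal U}$ consist of any set $\mathcal U$ of rows with $u_1=1$. Then $G_{\mathcal U}G_{\mathcal U}^{T}\succeq(N/q)\,I$.*

*Proof.* The characters of the cube are eigenvectors of $G$, with eigenvalues $N\,\widehat{\mathrm{Maj}}_q(S)$. For odd $|S|$, write $q=2h+1$, $|S|=2a+1$, and $b=h-a$. By [19, Theorem 5.19],
$$\big|\widehat{\mathrm{Maj}}_q(S)\big|=4^{-h}\binom ha\binom{2h}h\Big/\binom{2h}{2a}.$$
We square this and use $\binom ha^2\binom{2h}h=\binom{2a}a\binom{2b}b\binom{2h}{2a}$ and $\binom{2a}a\ge4^a/\sqrt{4a+1}$. This gives
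$$\widehat{\mathrm{Maj}}_q(S)^2=16^{-h}\binom{2a}a\binom{2b}b\frac{\binom{2h}h}{\binom{2h}{2a}}\ge\frac{4^{-h}}{\sqrt{(4a+1)(4b+1)}}\ge\frac2{qN}.$$
Thus $\|G\psi\|^2\ge(2N/q)\|\psi\|^2$ for every odd function $\psi$.

Given $\theta$ supported on $\mathcal U$, take $\psi(u)=\theta(u)-\theta(-u)$. Then $G\psi=2G\theta$ and $\|\psi\|^2=2\|\theta\|^2$. Hence $\|G\theta\|^2\ge(N/q)\|\theta\|^2$. ∎

### C.3 Counting Memory States

We use the small-ball inequality of Rudelson and Vershynin [22, Corollary 2.4]. There is an absolute constant $c>0$ such that, for a fixed matrix $A$, a fixed vector $z$, and a vector $\xi$ of independent uniform signs,
$$P\big[\|A\xi-z\|<\tfrac12\|A\|_F\big]\le2\exp\big(-c\,\|A\|_F^2/\|A\|_{op}^2\big).$$

Arrange all payloads as a uniformly random $N\times gd'$ sign matrix $R$. Choose $u$ uniformly subject to $u_1=1$. Row $u$ of $GR$ is then $(y_1,\dots,y_g)$.

Fix the algorithm's random bits so that it succeeds on at least two thirds of the pairs $(R,u)$. For at least one third of the matrices $R$, it then succeeds on some set $\mathcal U$ of $N/4$ queries.

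Fix such a set $\mathcal U$, and fix the memory state just before the heavy points. These determine the output for every $u\in\mathcal U$, and hence a matrix $Y$ of the estimates from Lemma C.1. Let $D=Ngd'/4$. Every $R$ that leads to this state and succeeds on $\mathcal U$ satisfies
$$\|G_{\mathcal U}R-Y\|_F^2\le36\,\varepsilon WN\cdot D.$$

Multiply on the left by $(G_{\mathcal U}G_{\mathcal U}^T)^{-1/2}$. This turns $G_{\mathcal U}$ into a matrix $O$ with orthonormal rows, and $Y$ into a fixed matrix $Y'$. By Lemma C.2 and (6),
$$\|OR-Y'\|_F^2\le36\,\varepsilon Wq\,D<D/4.$$
The linear map $R\mapsto OR$ has operator norm 1 and squared Frobenius norm $D$. So at most a $2e^{-cD}$ fraction of all matrices $R$ satisfy this inequality.

With $b$ bits of memory there are at most $2^b$ states, and there are at most $2^{N/2}$ sets $\mathcal U$. Therefore
$$\tfrac13\le2^{b+N/2+1}e^{-cNgd'/4}.$$
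For large enough $\gamma$, this gives $b=\Omega(gNd)$. By (6), $b=\Omega\big(d\nu/(\varepsilon\log^2(1/\varepsilon))\big)$. ∎
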